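# Additive Approximation of Path Symmetry in Almost-Linear Time for Walks of Subpolynomial Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif-based structure learners group the entities of a relational database by their *path distributions*: the distributions of the label sequences along which random walks from a source visit them. Existing ways of comparing these distributions for all entities have a worst-case cost that is superpolynomial in the walk length $L$ or at least quadratic in the number $n$ of entities. We show that, for additive error, both costs can be avoided.

Our first result is a randomised data structure that returns the total variation, Jensen–Shannon or squared Hellinger divergence of any two entities within additive error $\varepsilon$, in time $O(\varepsilon^{-2}\log n)$. For one source and $m$ labelled transitions, it is built in $mL^6\varepsilon^{-4}2^{O(\sqrt{\log n\log L})}$ expected arithmetic operations. This is $m^{1+o(1)}$ whenever $L/\varepsilon=n^{o(1)}$, for every graph and any number of labels. Our second result, for fixed $\varepsilon$ and $L=n^{o(1)}$, computes in time $m^{1+o(1)}$ an $O(\log n)$-bit fingerprint of each entity, from which all total variation distances can be read within $\varepsilon$. Our third result, for $L=n^{o(1)}$ and a fixed tolerance, is a $c$-approximate clustering in time $m^{1+o(1)}+O(n^{1+1/c})$. The results also apply to the length-$L$ output distributions of the states of any hidden Markov model.

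## 1 Introduction

**Motivation** A structure learner for a lifted graphical model has to choose a few formulae among exponentially many. LSM (Kok and Domingos 2010) and PRISM (Feldstein, Phillips, and Tsamoura 2023) narrow this choice by merging entities into *abstract concepts*. Two entities are merged when random walks from a source reach them along similarly distributed sequences of relation labels, called *signatures*. Formulae are then sought in the much smaller graph of concepts. Long formulae call for long walks, and large databases call for nearly linear running time.

**Problem** Known methods meet only one of these two demands. The bound that Feldstein et al. give for the number of walks is exponential in $L$ and assumes a Zipf law. Their implementation therefore controls the error only on the three most frequent signatures.

Methods that are polynomial in $L$ exist. One can sample signatures for each node and evaluate each sample by a pass over the graph. One can also keep a common set of at least $n$ representative signatures (Bhattacharyya et al. 2026). Either way, about $n$ signatures are evaluated at $n$ nodes, so the cost is quadratic even on sparse data. Can path symmetry be measured over all signatures, for all nodes, in about the time needed to read the database?

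**Contributions** We show that it can, up to additive error, for every $L=n^{o(1)}$. All bounds are expected times for one source, and all guarantees hold with high probability.

- In Section 3, we build a distance oracle for all pairs of nodes in time $m^{1+o(1)}$, for any accuracy with $1/\varepsilon=n^{o(1)}$ (Theorem 1).
- In Section 4.1, we replace the oracle, at fixed accuracy, by fingerprints of $O(\log n)$ bits. Their Hamming distances approximately determine the total variation distances (Theorem 2).
- In Section 4.2, we find concepts of radius at most $c\tau$, and no more of them than the best partition into sets of diameter at most $\tau$ has. For fixed $\tau$ and $c>1$, this takes time $m^{1+o(1)}+O(n^{1+1/c})$ (Theorem 3).

No assumption is made on mixing, degrees, the number of labels, the number of concepts or the shape of the distributions. The guarantees cover nodes that a walk reaches with exponentially small probability. To our knowledge, these are the first worst-case bounds for these tasks that are both polynomial in $L$ and subquadratic on sparse graphs.

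The algorithm rests on one observation. However long a signature is, it reveals at most $\log n$ bits about the node where the walk ends. We record only the few steps at which substantial portions of this information arrive. There are $n^{o(1)}$ possible records, and all nodes with the same record can share their computation.

## 2 Preliminaries

A relational database is a labelled hypergraph with one node per constant and one hyperedge per ground atom. Let $\Sigma$ be the set of labels. A ***random walk*** is given by nonnegative $n\times n$ matrices $M_a$, $a\in\Sigma$. The entry $M_a(v,v')$ is the probability of moving from $v$ to $v'$ along a hyperedge labelled $a$. Let $m\ge n$ bound the total number of nonzero entries. For bounded arity, $m$ is linear in the size of the database.

Our proofs use only that the $M_a$ are nonnegative. Given a nonnegative start row vector $\mu$, put
$$Z_t=\mu\Big(\sum_a M_a\Big)^t,\qquad V_t=\{v:Z_t(v)>0\}.$$
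The nodes of $V_L$ are the ***targets***. The ***path distribution*** of a target $u$ is
$$P_u(w)=\frac{(\mu M_{w_1}\cdots M_{w_L})(u)}{Z_L(u)},\qquad w\in\Sigma^L .$$

**Definition 1 (Approximate Path Symmetry).** Let $d(u,v)=\frac12\sum_w|P_u(w)-P_v(w)|$. Targets $u$ and $v$ are *$\tau$-path-symmetric* if $d(u,v)\le\tau$.

Equivalently, every scoring of signatures with values in $[0,1]$ has mean scores at $u$ and $v$ that differ by at most $\tau$. In particular, every set of path rules covers nearly the same share of the walks to $u$ as of the walks to $v$.

**Remark 1.** The setting includes the following cases.

1. *Length exactly $L$.* Let $\mu$ be the indicator of the source.
2. *Lengths up to $L$.* Start at a new node that has a loop of weight 1 with a blank label and a copy of the source's outgoing transitions. Shorter signatures are then padded with blanks. Every visit to a node is counted. We do not treat the variant that counts only first visits.
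3. *All sources.* Take one disjoint copy of the graph per source, which gives $nm$ transitions.
4. *Hidden Markov models.* Transpose the matrices and let $\mu$ be all ones. Then $P_u$ is the law of the first $L$ outputs from state $u$, read backwards.

We use the ***backward kernels***
$$K_{t,a}(v',v)=\frac{Z_{t-1}(v)M_a(v,v')}{Z_t(v')},\qquad v'\in V_t,\ v\in V_{t-1}.$$
The matrices $K_t=\sum_aK_{t,a}$ and $B_t=K_L\cdots K_{t+1}$ are row-stochastic, with $B_L=I$. Let $f_t=\mathbf 1^{\top}B_t$, so that $f_{t-1}=f_tK_t$ and $f_0\mathbf 1\le n$. All $Z_t$, $K_{t,a}$ and $f_t$ can be computed in time $O(mL)$. The $B_t$ are never formed.

For $w\in\Sigma^t$, let $p(w)=K_{t,w_t}\cdots K_{1,w_1}\mathbf 1$. Then $p(w)(v)=(\mu M_{w_1}\cdots M_{w_t})(v)/Z_t(v)$, and so
$$\sum_{w\in\Sigma^t}p(w)=\mathbf 1,\qquad (B_t\,p(w))(u)=P_u(w\Sigma^{L-t}). \tag{1}$$

Throughout, $n,L\ge2$, $\log$ is to base 2, and vector inequalities are entrywise. Time counts real arithmetic operations, elementary functions, random draws and dictionary operations at unit cost. We write
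$$\Gamma=2^{\sqrt{\log n\,\log L}}.$$
For every $\delta>0$ we have $\Gamma\le n^{\delta}L^{1/(4\delta)}$, and $\Gamma=n^{o(1)}$ if $L=n^{o(1)}$.

### 2.1 Example of a Motif Finder: PRISM

PRISM runs independent walks from the source and counts, for each node, the signatures along which it is reached. It groups nodes by truncated hitting time and then splits each group until a test on the counts accepts it.

Counts become informative only when signatures repeat. If $P_u$ and $P_v$ are uniform on sets of size $S$, then $o(\sqrt S)$ samples are unlikely to contain a repetition, whether the two sets are equal or disjoint. We will instead *compute* the probability of each sampled signature. The difficulty is to do so for all nodes at once.

## 3 Principled Path Sampling

### 3.1 Introducing the Branching Filter

The algorithm grows random trees of signature prefixes. Each prefix $w$ carries a pruned copy of the vector $p(w)$, and a *level*. Raising the level by one multiplies both the number of sampled continuations and the pruning threshold by $R$. A low level thus has few prefixes with dense vectors, and a high level has many prefixes with sparse vectors. The bound on the work is the same for both.

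The parameters are integers $R\ge2$ and $N\ge1$, a loss $\gamma\in(0,1)$, and offsets $\xi_1,\dots,\xi_L\ge0$. Set
$$k=\lceil\log_Rn\rceil,\qquad \eta=\frac{\gamma}{2L^2R^2}.$$
For a nonnegative vector $y$, let $[y]_\theta$ be $y$ with all entries below $\theta$ set to zero.

**Definition 2 (History).** A *history* of length $t$ is a word $w\in\Sigma^t$ together with integer levels $0=j_0\le j_1\le\dots\le j_t\le k$. Starting from $x_0=\mathbf 1$ and $Q_0=\lambda_0=1$, it determines, for $s=1,\dots,t$,
$$y_s=K_{s,w_s}x_{s-1},\qquad Q_s=Q_{s-1}\frac{f_sy_s}{f_{s-1}x_{s-1}},\qquad \lambda_s=R^{j_s}Q_s,\qquad x_s=[y_s]_{\eta\lambda_s},$$
where $0/0=0$.

The number $\lambda_t$ will be the expected number of copies of the history in one tree. Note that $y_t$ and $Q_t$ do not depend on $j_t$.

### 3.2 Schedules: Controlled Sharing of Samples

**Motivation** A target $u$ needs $\lambda_t$ to be comparable to the probability $P_u(w\Sigma^{L-t})$ of the current prefix. If $\lambda_t$ is much smaller, too few of the prefixes that matter to $u$ are sampled. If it is much larger, pruning destroys the mass of $u$. No single sequence of levels suits all targets. However, there are at most $(L+1)^k$ sequences, so we run them all and let each target choose.

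**Definition 3 (Forecast and Schedule).** At step $t\ge1$, the *level-$j$ forecast* is the vector
$$F_t^j=\big[K_L\big[\cdots\big[K_{t+1}[y_t]_\theta\big]_\theta\cdots\big]_\theta\big]_\theta,\qquad \theta=\eta R^jQ_t,$$
with $F_L^j=[y_L]_\theta$. A target $u$ *requests* level $j\in\{1,\dots,k\}$ at step $t$ if
$$R^{\xi_t}F_t^j(u)>R^{j-1}Q_t. \tag{2}$$
The *schedule* of $u$ on a word $w$ is defined step by step: $j_t$ is the largest of $j_{t-1}$ and the levels that $u$ requests at step $t$. We say that $u$ *follows* the history formed by $w$ and this schedule.

Condition (2) does not involve $j_t$. Hence, for given offsets, each target follows exactly one history per word, and it also follows every prefix of that history.

> **Algorithm 1: BranchingFilter**
>
> 1. Create $N$ root particles with the empty history.
> 2. For $t=1,\dots,L$, consider each particle of length $t-1$ with $f_{t-1}x_{t-1}>0$. For each $j\in\{j_{t-1},\dots,k\}$, give it $R^{\,j-j_{t-1}}$ children at level $j$. Each child independently draws its label $a$ with probability $f_tK_{t,a}x_{t-1}/(f_{t-1}x_{t-1})$.
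> 3. For each particle of length $t\ge1$, store $x_t$, $F_t^{j_t}$ and $F_t^{j_t+1}$.
> 4. Call the particles of length $L$ *leaves*. For each leaf $\ell$ and each target $u$ that follows it and has $x_L(u)>0$, set $\Phi_u(\ell)=x_L(u)/(N\lambda_L)$. All other $\Phi_u(\ell)$ are zero.

**Usage** The sparse vector $\Phi_u$ is approximately a weighted sample from $P_u$. Each of its leaves also carries the vector $x_L$, which approximates the probability of the same signature at every other target. Averaging a function of $x_L(u)$ and $x_L(v)$ over a few leaves gives the following result. All proofs are in the Appendix.

**Theorem 1 (Distance Oracle).** *For $0<\varepsilon\le1/2$, a data structure with the following properties can be built in expected time $O(mL^6\varepsilon^{-4}\,\Gamma^4\log^2n)$. Given targets $u$ and $v$, it estimates the total variation distance, the Jensen–Shannon divergence and the squared Hellinger distance of $P_u$ and $P_v$ in time $O(\varepsilon^{-2}\log n)$. With probability at least $1-1/n$, all estimates for all pairs have additive error at most $\varepsilon$.*

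The Jensen–Shannon divergence is the merging criterion of LSM, which evaluates it on a fixed number of frequent signatures. Theorem 1 evaluates it on the full distributions.

## 4 Efficient Concept Finding

### 4.1 Fingerprints of Path Distributions

**Motivation** An oracle answers quickly for a given pair, but clustering must avoid asking about all pairs. We would like to hash the vectors $\Phi_u$ so that similar targets collide. The obstacle is that two similar targets may raise their levels at different steps. Their vectors then lie on different leaves.

**Usage** We draw the offsets $\xi_t$ independently from an exponential distribution and share them among all targets. If one of two targets with comparable forecasts requests a level, then by memorylessness the other is likely to request it too. Each level is passed only once, so the chance of disagreement accumulates over the $k$ levels and not over the $L$ steps. Min-hashing the vectors $\Phi_u$ then gives the following.

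**Theorem 2 (Fingerprints).** *Let $0<\varepsilon\le1/2$ and $H=\varepsilon^{-1}\log(L/\varepsilon)\log(1/\varepsilon)$. In expected time $m\,2^{O(\sqrt{H\log n}+H)}$, one can assign to each target a string of length $O(\varepsilon^{-2}\log n)$ over $\lceil4/\varepsilon\rceil$ symbols with the following property. With probability at least $1-1/n$, for all targets $u,v$, the fraction $a(u,v)$ of positions at which their strings agree satisfies*
$$\Big|\,a(u,v)-\frac{1-d(u,v)}{1+d(u,v)}\,\Big|\le\varepsilon .$$

The strings therefore determine $d(u,v)$ within $2\varepsilon$. For fixed $\varepsilon$ they have $O(\log n)$ bits, and the time is $m(L\Gamma)^{O(1)}$, with an exponent that depends on $\varepsilon$.

### 4.2 A Path-Symmetry Clustering Algorithm

Once the fingerprints are known, the database is no longer needed. We process the targets in turn and look for a nearby centre by locality-sensitive hashing. If none is found, the target becomes a new centre.

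**Theorem 3 (Abstract Concepts).** *Fix $\tau>0$ and $c>1$ with $c\tau<1$. In expected time $m(L\Gamma)^{O(1)}+O(n^{1+1/c})$, with constants depending on $\tau$ and $c$, any set of targets can be partitioned into concepts, each with a centre, so that with probability at least $1-2/n$:*

1. *every target is $c\tau$-path-symmetric to the centre of its concept;*
2. *no two centres are $\tau$-path-symmetric.*

*Consequently, every partition into sets of diameter at most $\tau$ has at least as many parts. If some partition has all distances at most $\tau$ within parts and greater than $c\tau$ between parts, the algorithm returns exactly that partition.*

**Remark 2.** The term $n^{1+1/c}$ is the cost of clustering explicit strings, and that problem is a special case of ours. Given strings $z^u\in\{0,1\}^D$, join the source to each node $u$ by $D$ edges labelled $(i,z^u_i)$. For walks of length one, $d(u,v)$ is the normalised Hamming distance of $z^u$ and $z^v$.

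## 5 Extended Example

Let the source lead into $r$ disjoint directed lanes of length $L$, whose endpoints are the targets. Each of the $L-2$ middle steps of a lane offers two parallel edges, labelled 0 and 1. Take all offsets to be zero.

Suppose first that the lanes begin with a common label and end with a label that names the lane. Before the last step, the vector $p(w)$ of an occurring prefix has $r$ equal entries. Filtering a separate signature for each target would cost about $r^2L$, while keeping only a few entries would lose almost all the mass. In Algorithm 1, the forecasts $F^1_t$ equal $Q_t$ at these steps, so every target stays at level 0 and all targets share the same dense prefixes. At the last step $Q_t$ drops by the factor $r$, and the named target requests level $\lceil\log_Rr\rceil$. At that level each shared prefix has at least $r$ children, each with one nonzero entry.

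Now let the name come first. Sharing a few prefixes would miss almost every lane. This time the named target requests level $\lceil\log_Rr\rceil$ at the first step. Many prefixes are carried along the whole walk, but each has one nonzero entry.

In a general database, information about the target arrives gradually, at steps that depend on both the target and the signature. The schedules cover all of these cases.

## 6 Related Work

**Motif finding** Kok and Domingos (2010) introduced clustering by path distributions. Feldstein et al. (2023) added statistical tests, bounds on the number of walks and a faster clustering step. Their $O(n\ln n)$ bound is the best case of that step, once the counts are available. Their error measure is relative error on individual signatures, whereas ours is additive error in a divergence over all signatures.

**Distances between automata** Exact equality of path distributions is decidable in polynomial time (Tzeng 1992). Computing the total variation distance of hidden Markov models to a precision given in binary is #P-hard, even for acyclic models (Kiefer 2018). Additive estimates follow from sampling and evaluating probabilities (Canonne and Rubinfeld 2014; Bhattacharyya et al. 2020). Our queries use this idea. Applied directly to all targets, it takes time $\tilde O(nmL/\varepsilon^2)$.

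The closest recent work is that of Bhattacharyya et al. (2026). They approximate total variation for mixtures and structured probabilistic circuits by sampling prefixes according to Lewis weights. Their error is *relative*, which is stronger than ours. In our setting their method keeps at least $n$ prefixes with $n$ features each.

**Sketches** Cohen (1997) computes coordinated samples of all reachability sets in near-linear time. Theorem 2 is an analogue for distributions over exponentially many label sequences. Tensor sketches of size polynomial in the number of modes exist for the Euclidean norm (Ahle et al. 2020). That norm is unsuitable here, since distributions with disjoint supports can be exponentially close in it. For the $\ell_1$ norm on $q$ modes of size $D$, Li, Woodruff, and Yasuda (2021) give sketches of size $2^{O(q^2)}(\varepsilon^{-1}q\log D)^{O(q)}$. Propagating them through the graph costs $m\,2^{L^{\Omega(1)}}$, even if steps are grouped into blocks.

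**Techniques** Several ingredients are borrowed.

- Branching at levels comes from multilevel splitting (Kahn and Harris 1951).
- Pruning small entries is standard in beam search and local graph algorithms (Spielman and Teng 2004).
- Noisy thresholds that are paid for only when crossed come from the sparse vector technique (Dwork et al. 2009).
- The final stages use min-hashing (Broder 1997; Kleinberg and Tardos 2002), locality-sensitive hashing (Indyk and Motwani 1998) and its application to nets (Eppstein, Har-Peled, and Sidiropoulos 2015).

Our contribution is to tie the pruning threshold to the branching rate and to give each target its own schedule, so that one computation serves all targets.

## 7 Conclusion

For walks of subpolynomial length, almost-linear preprocessing suffices to measure path symmetry between any two nodes up to additive error. At fixed accuracy, finding abstract concepts reduces to clustering strings of logarithmic length. The results are asymptotic: the overheads are large, and we report no experiments. It remains open whether $\Gamma$ can be replaced by a polynomial in $L$ and $\log n$, and whether the same running time is possible with relative error.

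## References

Ahle, T. D.; Kapralov, M.; Knudsen, J. B. T.; Pagh, R.; Velingker, A.; Woodruff, D. P.; and Zandieh, A. 2020. Oblivious sketching of high-degree polynomial kernels. *SODA*.

Bhattacharyya, A.; Cormode, G.; Fu, Y.; and Meel, K. S. 2026. Total variation distance estimation through domain reduction. arXiv:2609.18707.

Bhattacharyya, A.; Gayen, S.; Meel, K. S.; and Vinodchandran, N. V. 2020. Efficient distance approximation for structured high-dimensional distributions via learning. *NeurIPS*.

Broder, A. 1997. On the resemblance and containment of documents. *Compression and Complexity of Sequences*.

Canonne, C.; and Rubinfeld, R. 2014. Testing probability distributions underlying aggregated data. *ICALP*.

Cohen, E. 1997. Size-estimation framework with applications to transitive closure and reachability. *JCSS* 55(3).

Dwork, C.; Naor, M.; Reingold, O.; Rothblum, G.; and Vadhan, S. 2009. On the complexity of differentially private data release. *STOC*.

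Eppstein, D.; Har-Peled, S.; and Sidiropoulos, A. 2015. Approximate greedy clustering and distance selection for graph metrics. arXiv:1507.01555.

Feldstein, J.; Phillips, D.; and Tsamoura, E. 2023. Principled and efficient motif finding for structure learning of lifted graphical models. *AAAI*. arXiv:2302.04599.

Indyk, P.; and Motwani, R. 1998. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*.

Kahn, H.; and Harris, T. E. 1951. Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series* 12.

Kiefer, S. 2018. On computing the total variation distance of hidden Markov models. *ICALP*. arXiv:1804.06170.

Kleinberg, J.; and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships. *JACM* 49(5).

Kok, S.; and Domingos, P. 2010. Learning Markov logic networks using structural motifs. *ICML*.

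Li, Y.; Woodruff, D. P.; and Yasuda, T. 2021. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. *COLT*. arXiv:2104.12946.

Lin, J. 1991. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory* 37(1).

Spielman, D.; and Teng, S.-H. 2004. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. *STOC*.

Tzeng, W.-G. 1992. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing* 21(2).

## A Proofs

For a target $u$ and $w\in\Sigma^t$, write $x^u_w$, $y^u_w$ and $\lambda^u_w$ for the values of $x_t$, $y_t$ and $\lambda_t$ in the history on $w$ that $u$ follows. For $w\in\Sigma^L$, put $\tilde P_u(w)=x^u_w(u)$. These quantities are defined for all words, sampled or not, and their only randomness comes from the offsets. In Lemmas 1–3 the offsets are fixed.

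### A.1 Proof of Theorem 1 (Distance Oracle)

We show that a schedule samples often enough and prunes little (Lemma 2), and then bound the variance (Lemma 3). The running time of Algorithm 1 is bounded in Lemma 5, in Appendix B.

**Lemma 1.** *Every history of length $t\ge1$ with word $w$ satisfies:*

*(a) $x_t\le y_t\le p(w)$ and $B_ty_t\le nQ_t\mathbf 1$;*

*(b) $F_t^{j+1}\le F_t^j$ and $B_ty_t-L\eta R^jQ_t\mathbf 1\le F_t^j\le B_ty_t$.*

*Moreover, for every target $u$ and every $w\in\Sigma^t$,*
$$\sum_{w'\in\Sigma^{L-t}}\tilde P_u(ww')\le(B_ty^u_w)(u)\le P_u(w\Sigma^{L-t}). \tag{3}$$

*Proof.* (a) Pruning only decreases entries, which gives the first claim. For the second, we show $f_sx_s\le nQ_s$ by induction. It holds for $s=0$. If it holds for $s-1$ and $f_{s-1}x_{s-1}>0$, the definition of $Q_s$ gives $nQ_s\ge f_sy_s\ge f_sx_s$. If $f_{s-1}x_{s-1}=0$, then $f_sy_s\le f_sK_sx_{s-1}=0$, and the same inequalities hold. Finally, $f_ty_t$ is the sum of the entries of $B_ty_t$.

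(b) The vector $[y]_\theta$ is nondecreasing in $y$ and nonincreasing in $\theta$, which gives the first claim. A forecast involves at most $L$ prunings. Each removes at most $\theta\mathbf 1$, and the matrices $K_s$ map $\mathbf 1$ to $\mathbf 1$.

For (3), note that $x^u_{ww'}\le K_{L,w'_{L-t}}\cdots K_{t+1,w'_1}y^u_w$. Sum over $w'$, and then use (a) and (1). ∎

**Lemma 2.** *Let $u$ be a target.*

*(a) For every $t\ge1$ and $w\in\Sigma^t$, we have $(B_ty^u_w)(u)\le2\lambda^u_w$.*

*(b) If all $\xi_t\le1$, then $\sum_{w\in\Sigma^L}x^u_w(v)\ge1-\gamma$ for every target $v$.*

*Proof.* (a) Let $j=j_t$ be the level in the schedule of $u$. If $j=k$, Lemma 1(a) gives $(B_ty_t)(u)\le nQ_t\le\lambda_t$. Otherwise $u$ does not request level $j+1$, so $F_t^{j+1}(u)\le R^jQ_t=\lambda_t$. By Lemma 1(b),
$$(B_ty_t)(u)\le\lambda_t+L\eta R\lambda_t\le2\lambda_t .$$

(b) Let $S_t=\sum_{w\in\Sigma^t}\lambda^u_w$. We split the words according to whether the level rises at step $t$.

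The ratios $Q_t/Q_{t-1}$ in Definition 2 sum to at most one over the last label. So the words on which the level stays the same contribute at most $S_{t-1}$.

If the level rises to $j$, then $u$ requests $j$. By (2), Lemma 1(b) and (3),
$$\lambda^u_w=R^jQ_t<R^2F_t^j(u)\le R^2P_u(w\Sigma^{L-t}).$$
These words contribute at most $R^2$ in total. Hence $S_t\le1+tR^2\le2LR^2$.

Now let $X_t=\sum_{w\in\Sigma^t}x^u_w$. Before pruning, the vectors at step $t$ sum to $K_tX_{t-1}$. Pruning removes at most $\eta S_t$ from each entry of this sum. Since $X_0=\mathbf 1$ and $K_t\mathbf 1=\mathbf 1$, we get
$$X_L\ge(1-2\eta L^2R^2)\mathbf 1=(1-\gamma)\mathbf 1.\qquad∎$$

**Lemma 3.** *Let $0\le g(w)\le\tilde P_u(w)$ for all $w\in\Sigma^L$. Let $Y$ be the sum of $g(w)/(N\lambda^u_w)$ over the leaves that $u$ follows, where $w$ is the word of the leaf. Then*
$$\mathbb E\,\Big|Y-\sum_wg(w)\Big|\le\sqrt{2L/N}\qquad\text{and}\qquad\mathbb EY=\sum_wg(w).$$

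*Proof.* For $w\in\Sigma^t$, let $G(w)=\sum_{w'}g(ww')$. By (3) and Lemma 2(a), $G(w)\le2\lambda^u_w$ for $t\ge1$. In particular, $G(w)=0$ whenever $\lambda^u_w=0$.

Consider one tree. Let $Y_t$ be the sum of $G(w)/\lambda^u_w$ over its particles of length $t$ that $u$ follows. Then $Y_0=\sum_wg(w)\le1$.

Take such a particle, with word $w$. For each label $a$, exactly one level continues the schedule of $u$. The expected number of children with this label and level is $\lambda^u_{wa}/\lambda^u_w$. The expected contribution of the children is therefore $\sum_aG(wa)/\lambda^u_w=G(w)/\lambda^u_w$. Children of other particles contribute nothing. Thus $(Y_t)$ is a martingale.

Given the particles of length $t-1$, the children contribute independent values in $[0,2]$ to $Y_t$. The conditional variance of $Y_t$ is thus at most twice its conditional mean $Y_{t-1}$. Summing over $t$ gives $\operatorname{Var}Y_L\le2L$. The variable $Y$ is the average of $N$ independent copies of $Y_L$. ∎

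*Proof of Theorem 1.* Put $z_w=P_u(w)/(P_u(w)+P_v(w))$. Each of the three divergences equals $\frac12(I(u,v)+I(v,u))$, where
$$I(u,v)=\sum_{w:P_u(w)>0}P_u(w)\,\varphi(z_w).$$
Here $\varphi(z)$ is $|2z-1|$, $1-h(z)$ or $1-2\sqrt{z(1-z)}$ respectively, and $h$ is the binary entropy in bits. Each $\varphi$ takes values in $[0,1]$ and satisfies
$$|\varphi(z)-\varphi(z')|\le2\sqrt{|z-z'|}.$$
For $h$, concavity and symmetry give $|h(z)-h(z')|\le h(|z-z'|)$, and $h(s)\le2\sqrt{s(1-s)}$ (Lin 1991).

Run Algorithm 1 with zero offsets, $R=\lceil\Gamma\rceil$, $\gamma=(\varepsilon/24)^2$ and $N=\lceil2L/\gamma\rceil$.

*Bias.* For words with $\tilde P_u(w)>0$, put
$$\tilde z_w=\frac{x^u_w(u)}{x^u_w(u)+x^u_w(v)},\qquad g(w)=\tilde P_u(w)\,\varphi(\tilde z_w),$$
and let $g(w)=0$ otherwise. Let $\delta_w=P_u(w)-x^u_w(u)$ and $\delta'_w=P_v(w)-x^u_w(v)$. Both are nonnegative, and each sums to at most $\gamma$ by Lemma 2(b). We have
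$$z_w-\tilde z_w=\frac{\delta_w-\tilde z_w(\delta_w+\delta'_w)}{P_u(w)+P_v(w)},$$
so $\sum_w\tilde P_u(w)|z_w-\tilde z_w|\le2\gamma$. By the Cauchy–Schwarz inequality,
$$\Big|I(u,v)-\sum_wg(w)\Big|\le\gamma+2\sqrt{2\gamma}.$$

*Sampling error.* For this $g$, the variable of Lemma 3 is $Y=\sum_\ell\Phi_u(\ell)\varphi(\tilde z_\ell)$, where $\tilde z_\ell$ is read from the vector stored at the leaf $\ell$. Its mean absolute deviation is at most $\sqrt\gamma$.

*Fast queries.* Let $A_u=\sum_\ell\Phi_u(\ell)$. Lemma 3 with $g=\tilde P_u$ gives $\mathbb EA_u\le1$. During preprocessing, draw $\lceil1/\gamma\rceil$ independent leaves for each $u$, with probabilities $\Phi_u(\ell)/A_u$. Estimate $I(u,v)$ by $A_u$ times the average of $\varphi(\tilde z_\ell)$ over these leaves, or by zero if $A_u=0$. Given the trees, this estimate has mean $Y$ and standard deviation at most $A_u\sqrt\gamma$.

The expected total error is at most $\gamma+2\sqrt{2\gamma}+2\sqrt\gamma\le6\sqrt\gamma=\varepsilon/4$. The same holds for $I(v,u)$. By Markov's inequality, each divergence is estimated within $\varepsilon$ with probability at least $3/4$. Medians over $O(\log n)$ independent runs are then correct for all pairs with probability at least $1-1/n$. A query makes $O(\varepsilon^{-2}\log n)$ lookups.

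*Time.* We have $k\le1+\sqrt{\log n/\log L}$, and so $(L+1)^k\le(L+1)\Gamma^2$. By Lemma 5, one run takes expected time $O(mL^6\gamma^{-2}k\,\Gamma^4)$. ∎

### A.2 Proof of Theorem 2 (Fingerprints)

Let the offsets be independent exponential variables of rate $\nu=\ln(L/\gamma)$. The event $\mathcal E$ that all of them are at most 1 has probability at least $1-\gamma$. Fix distinct targets $u$ and $v$. Let $\Delta$ be the sum of $\min(\tilde P_u(w),\tilde P_v(w))$ over the words $w\in\Sigma^L$ on which their schedules differ.

**Lemma 4.** $\mathbb E[\Delta\,1_{\mathcal E}]\le2\gamma+k\nu\log_R(2/\gamma)$.

*Proof.* Call $w\in\Sigma^t$, $t\ge1$, *shared* if the two schedules agree on its first $t-1$ letters. The two targets then have the same $y_t$, $Q_t$ and forecast vectors. Call a shared word *unbalanced* if one of $(B_ty_t)(u)$ and $(B_ty_t)(v)$ is less than $\gamma$ times the other, and *balanced* otherwise.

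*Words with an unbalanced prefix.* Fix the offsets. By (3), the extensions of an unbalanced word $w$ contribute to $\Delta$ at most
$$\min\{(B_ty_t)(u),(B_ty_t)(v)\}\le\gamma\big(P_u(w\Sigma^{L-t})+P_v(w\Sigma^{L-t})\big).$$
The unbalanced words that have no shorter unbalanced prefix have disjoint sets of extensions. The total contribution is therefore at most $2\gamma$.

*Other words.* Now fix $w\in\Sigma^L$ and let the offsets be random. For $1\le t\le L$ and $1\le j\le k$, define three events.

- $\mathcal G_{t,j}$: the prefix of length $t$ is shared and balanced, and $j_{t-1}<j$. This depends only on $\xi_1,\dots,\xi_{t-1}$.
- $\mathcal A_{t,j}$: $\mathcal G_{t,j}$ holds, and at least one of $u,v$ requests $j$ at step $t$.
- $\mathcal D_{t,j}$: $\mathcal G_{t,j}$ holds, exactly one of $u,v$ requests $j$ at step $t$, and $\xi_t\le1$.

Suppose that $\mathcal E$ holds, that $w$ has no unbalanced prefix, and that the schedules differ on $w$. Then some $\mathcal D_{t,j}$ occurs: take the first step at which they differ and the larger of the two levels. We claim that
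$$\Pr(\mathcal D_{t,j})\le\nu\log_R(2/\gamma)\,\Pr(\mathcal A_{t,j}). \tag{4}$$

Condition on earlier offsets for which $\mathcal G_{t,j}$ holds, and assume by symmetry that $F_t^j(u)\ge F_t^j(v)$. By (2), there are thresholds $\theta_u\le\theta_v\le\infty$ such that each target requests $j$ exactly when $\xi_t$ exceeds its threshold. If $\theta_u\ge1$, then $\mathcal D_{t,j}$ is impossible. Otherwise $R^jQ_t<R^2F_t^j(u)$. Lemma 1(b) and balance then give
$$F_t^j(v)\ge\gamma\,(B_ty_t)(u)-L\eta R^jQ_t\ge(\gamma-L\eta R^2)F_t^j(u)\ge\tfrac\gamma2F_t^j(u).$$
Hence $\theta_v-\theta_u\le\log_R(2/\gamma)$. An exponential variable of rate $\nu$ satisfies
$$\Pr(\theta_u<\xi_t\le\theta_v)\le\nu(\theta_v-\theta_u)\Pr(\xi_t>\theta_u)$$
for all real $\theta_u\le\theta_v$. This proves (4).

After $\mathcal A_{t,j}$ occurs, either the schedules have separated or their common level is at least $j$. For fixed $j$, the events $\mathcal A_{t,j}$ are therefore disjoint. Summing (4), some $\mathcal D_{t,j}$ occurs with probability at most $k\nu\log_R(2/\gamma)$. The word $w$ contributes at most $P_u(w)$ to $\Delta$, and summing over $w$ completes the proof. ∎

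*Proof of Theorem 2.* Choose
$$\gamma=\frac{\varepsilon}{40},\qquad N=\Big\lceil\frac{2L}{\gamma^2}\Big\rceil,\qquad H_0=\frac{\nu\ln(2/\gamma)}{\gamma},\qquad R=\Big\lceil\exp\big(\sqrt{H_0\ln n}+H_0\big)\Big\rceil .$$
Then $H_0=\Theta(H)$, and
$$k\nu\log_R(2/\gamma)\le\gamma H_0\Big(\frac{\ln n}{\ln^2R}+\frac1{\ln R}\Big)\le2\gamma .$$
So $\mathbb E[\Delta1_{\mathcal E}]\le4\gamma$ by Lemma 4.

*One hash value.* Draw the offsets and run Algorithm 1. For each leaf $\ell$, cut the interval $(0,\max_u\Phi_u(\ell)]$ into cells at the values $\Phi_u(\ell)$. A target $u$ owns the cells contained in $(0,\Phi_u(\ell)]$. Give each cell an independent exponential clock whose rate is its length. The hash value of $u$ is the cell with the earliest clock among those it owns, over all leaves. If it owns none, it receives a private value. Sorting and prefix minima compute all hash values in time $O(\log n)$ per nonzero $\Phi_u(\ell)$.

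Put
$$A_u=\sum_\ell\Phi_u(\ell),\qquad C=\sum_\ell\min(\Phi_u(\ell),\Phi_v(\ell)),\qquad U=A_u+A_v-C .$$
The targets collide exactly when the earliest cell owned by either is owned by both. Given the trees, this has probability $J=C/U$, with $J=0$ if $U=0$.

Let $C^*=1-d(u,v)=\sum_w\min(P_u(w),P_v(w))$ and $U^*=2-C^*\ge1$. Since $C=JU$ and $0\le J\le1$,
$$\Big|J-\frac{C^*}{U^*}\Big|=\frac{|J(U^*-U)+C-C^*|}{U^*}\le|A_u-1|+|A_v-1|+2|C-C^*|. \tag{5}$$

Condition on offsets in $\mathcal E$. Lemma 3 with $g=\tilde P_u$ and Lemma 2(b) give $\mathbb E|A_u-1|\le2\gamma$, and likewise for $v$.

Next, let $g(w)=\min(\tilde P_u(w),\tilde P_v(w))$ if the two schedules agree on $w$, and $g(w)=0$ otherwise. The variable $Y$ of Lemma 3 is then $C$. By Lemmas 1(a) and 2(b),
$$C^*-2\gamma-\Delta\le\sum_wg(w)\le C^*.$$
Thus $\mathbb E|C-C^*|\le3\gamma+\Delta$.

We now average (5) over the offsets, bounding its left side by 1 outside $\mathcal E$. The collision probability differs from $C^*/U^*=(1-d)/(1+d)$ by at most
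$$\gamma+4\gamma+2(3\gamma+4\gamma)=19\gamma<\varepsilon/2 .$$

*The strings.* Replace each distinct hash value by an independent uniform symbol out of $\lceil4/\varepsilon\rceil$. This changes collision probabilities by at most $\varepsilon/4$. Repeat the whole construction independently $O(\varepsilon^{-2}\log n)$ times, once per position. By Hoeffding's inequality and a union bound, all agreement fractions are within $\varepsilon/4$ of their means with probability at least $1-1/n$.

*Time.* We have $k\le1+\sqrt{(\ln n)/H_0}$ and $\ln(L+1)\le H_0$, so $(L+1)^k\le R$. Every factor in Lemma 5 other than $m$ is thus $2^{O(\sqrt{H\log n}+H)}$. So are the sorting overhead and the number of repetitions. ∎

### A.3 Proof of Theorem 3 (Abstract Concepts)

*Proof.* Let $\psi(s)=(1-s)/(1+s)$. The function $-\ln\psi$ is strictly convex on $[0,1)$ and vanishes at 0, so $\ln\psi(\tau)/\ln\psi(c\tau)<1/c$. Choose a constant $\varepsilon>0$ so small that
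$$p_1=\psi(\tau)-\varepsilon>p_2=\psi(c\tau)+\varepsilon\qquad\text{and}\qquad\rho=\frac{\ln p_1}{\ln p_2}<\frac1c .$$
Compute the fingerprints of Theorem 2. With probability at least $1-1/n$, for all pairs,
$$d(u,v)\le\tau\ \Rightarrow\ a(u,v)\ge p_1,\qquad a(u,v)\ge p_2\ \Rightarrow\ d(u,v)\le c\tau .$$

Create $T=\lceil3n^\rho(\ln n)/p_1\rceil$ tables. Each is keyed by $r=\lceil\ln n/\ln(1/p_2)\rceil$ fingerprint positions, drawn independently with replacement. In one table, a pair with $a<p_2$ shares a key with probability at most $1/n$. A pair with $a\ge p_1$ does so with probability at least $p_1n^{-\rho}$. Hence, with probability at least $1-1/n$, every pair with $a\ge p_1$ shares a key in some table.

Process the targets in any order. For the current target, scan the centres that share a key with it, and assign it to the first one with $a\ge p_2$. If there is none, make it a centre and insert it into all tables.

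Property 1 follows from the second implication. If two centres were within distance $\tau$, the later one would have found the earlier one and been assigned. This proves property 2.

Each unsuccessful comparison comes from a pair with $a<p_2$ sharing a key, so their expected number is at most $nT$. Each target has at most one successful comparison. This stage therefore takes expected time $O(nT\log n)=O(n^{1+1/c})$.

By property 2, a set of diameter at most $\tau$ contains at most one centre, which gives the bound on the number of concepts. In the separated case, property 1 keeps every concept inside one part, and every part contains at most one centre. So the concepts are the parts. ∎

## B Implementation Details

### B.1 The Computational Complexity of BranchingFilter

**Lemma 5.** *For any offsets, Algorithm 1 can be implemented in expected time*
$$O\big(NkL^2(L+1)^k\,m/\eta\big)=O\big(NkL^4(L+1)^kR^2\,m/\gamma\big).$$

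*Proof.* Store all vectors as dictionaries of their nonzero entries. Let $\deg v$ be the number of labelled transitions out of $v$, so that $\sum_v(1+\deg v)\le2m$.

Fix one tree, a length $t\ge1$ and a level sequence $j_1\le\dots\le j_t$. There are at most $L(L+1)^k$ choices of length and sequence, since a sequence is determined by the first step, if any, at which it reaches each level. At most $R^{j_t}\le nR\le m/\eta$ particles have this sequence. By induction on $t$, the expected number of them with word $w$ is the value $\lambda_t(w)$ of Definition 2.

*Sparsity.* For $t\le s\le L$, let $z_s(w)$ be the pruned vector on $V_s$ that arises in computing $F_t^{j_t}$. In particular, $z_t(w)=x_t$. Its nonzero entries are at least $\eta\lambda_t(w)$, and $z_s(w)\le K_s\cdots K_{t+1}p(w)$. By (1), the expected number of these particles with a nonzero entry at $v\in V_s$ is
$$\sum_w\lambda_t(w)\,1[z_s(w)(v)>0]\le\frac1\eta\sum_w\big(K_s\cdots K_{t+1}p(w)\big)(v)=\frac1\eta. \tag{6}$$
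The forecast $F_t^{j_t+1}$ can also be computed from $x_t$, and its intermediate vectors have smaller supports.

*Forecasts.* Advancing one nonzero entry by one step costs $O(1+\deg v)$. By (6), the forecasts of all these particles cost $O(Lm/\eta)$ in expectation.

*Children.* One scan of the transitions out of the support of $x_t$ produces the vectors $K_{t+1,a}x_t$ for all labels $a$ together. It also gives the label probabilities, which we store in an alias table. We prune each of these vectors once for each of the at most $k+1$ levels. By (6), this costs $O(km/\eta)$ in expectation, and it costs $O(km)$ at a root. Each child then draws its label and receives a pointer to its vector in constant time, which we charge to the child.

*Followers.* By Lemma 1(b), a target that requests a level also requests all lower ones. So $u$ follows a leaf exactly when both of the following hold at every step $t$:

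- $j_t=j_{t-1}$, or $u$ requests $j_t$;
- $j_t=k$, or $u$ does not request $j_t+1$.

The stored forecasts of the leaf and its ancestors decide this in time $O(L)$ for each nonzero entry of $x_L$. By (6), the expected cost is $O(Ln/\eta)$ per level sequence.

Summing over lengths, level sequences and the $N$ trees gives the bound. ∎
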